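# Sharp and Noise-Tolerant Conditions for a Unique Type II Sparse Estimate

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wipf, Rao, and Nagarajan showed that the Type II (sparse Bayesian learning) cost function has no suboptimal local minima when the nonzero coefficients have sufficiently different scales. Their theorem requires noiseless data and a dictionary of maximal spark, and it leaves the scaling constants unspecified. All three limitations are removed here. Without noise, we characterize the supports for which the result holds in an arbitrary dictionary and give explicit constants in terms of the circuit imbalance. For every dictionary of maximal spark, these constants are within a factor of ten of the best possible, and they are asymptotically exact. With Gaussian noise of variance σ² and any dictionary of m columns, explicit scaling and margin conditions ensure that the cost function has exactly one stationary point with high probability. This point has the correct support and signs. The margin need only be of order σ√(log m), and it is measured against the exchange of a single column.**

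***Index Terms*—Circuit imbalance, determinantal point processes, local minima, sparse Bayesian learning, support recovery, underdetermined inverse problems.**

## I. Introduction

Our starting point is the linear observation model

$$y=\Phi x'+\varepsilon \tag{1}$$

in which the dictionary $\Phi\in\mathbb R^{n\times m}$ has columns $\phi_j$ of unit $\ell_2$ norm, $x'$ is a sparse coefficient vector, and $\varepsilon$ is noise. Convex estimators of $x'$ can select the wrong columns when the dictionary is strongly correlated. Nonconvex estimators can avoid this error, but usually at the price of local minima. It is therefore valuable to know when a nonconvex cost function has only one minimum, and the right one.

### A. Type II Bayesian Estimation

Sparse Bayesian learning [10] assigns a variance $\gamma_j\ge0$ to each coefficient and minimizes

$$\mathcal L(\gamma)\triangleq y^T\Sigma^{-1}y+\log|\Sigma|,\qquad \Sigma\triangleq\lambda I+\Phi\Gamma\Phi^T \tag{2}$$

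where $\Gamma=\mathrm{diag}[\gamma]$ and $\lambda>0$. The coefficients are then estimated by

$$\hat x=\Gamma\Phi^T\Sigma^{-1}y. \tag{3}$$

We call $\gamma$ *stationary* if $\partial\mathcal L/\partial\gamma_j\ge0$ for all $j$, with equality when $\gamma_j>0$.

Wipf, Rao, and Nagarajan [13] expressed this Type II procedure in coefficient space using the penalty

$$g_\lambda(x)\triangleq\min_{\gamma\ge0}\ \sum_j\frac{x_j^2}{\gamma_j}+\log|\Sigma| \tag{4}$$

with $0/0=0$. Minimizing (2) is equivalent to solving

$$\min_x\ \|y-\Phi x\|_2^2+\lambda g_\lambda(x). \tag{5}$$

For noiseless data, one lets $\lambda\to0$ in

$$\min_x\ g_\lambda(x)\quad\text{s.t. } y=\Phi x. \tag{6}$$

Our statements about (6) will hold for every sufficiently small $\lambda>0$, where the threshold may depend on $\Phi$ and $y$.

### B. Preliminary Definitions and Problem Statement

Let $x'$ have $d$ nonzero elements, $1\le d<m$. We label the columns so that its support is $T=\{1,\dots,d\}$ and $|x'_1|\ge\dots\ge|x'_d|$. The *spark* of $\Phi$ is the size of its smallest linearly dependent set of columns.

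The result we improve is [13, Theorem 8]. It states that if $\mathrm{spark}(\Phi)=n+1$, then there exist $\nu_1,\dots,\nu_{n-2}\in(0,1]$ with the following property. Whenever $\varepsilon=0$, $d<n$, and

$$|x'_{i+1}|\le\nu_i|x'_i|,\qquad 1\le i<d \tag{7}$$

the noiseless problem has $x'$ as its only minimum, and $x'$ is the unique maximally sparse solution. This leaves three questions. How large can the $\nu_i$ be? Is the spark assumption needed? Does uniqueness survive a realistic amount of noise?

For an index set $S$, let $P_S$ be the orthogonal projector onto the span of the columns $\Phi_S$, and let $D_i(S)\triangleq\|(I-P_S)\phi_i\|_2$. We write $S+j$ and $S-i$ for adding and removing an index. The support $T$ is *isolated* if $\Phi_{T+j}$ has independent columns for every $j\notin T$. Under maximal spark, every support with $d<n$ is isolated. The *margin*

$$\Delta(x')\triangleq\min_{i\in T,\ j\notin T}|x'_i|\,D_i(T-i+j) \tag{8}$$

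is the smallest distance from $\Phi x'$ to a model obtained by exchanging one column. It is positive exactly when $T$ is isolated.

A *circuit* is a nonzero null vector of $\Phi$ whose support is minimal under inclusion. The *circuit imbalance*, familiar from linear programming [5], is

$$\kappa\triangleq\max\{|c_a/c_b| : c\text{ a circuit},\ c_b\neq0\}\ \ge 1. \tag{9}$$

Finally, let $K\ge1$ be the least constant such that $D_l(S)\le KD_i(S)$ for all $S$, $l$, and $i\notin S$, with $K=\infty$ if there is none. Let $\delta$ be the smallest nonzero value of $D_i(S)$, as in [2]. Then

$$\chi\triangleq\min\{K,\ n^2/\delta^2\} \tag{10}$$

is finite for every dictionary.

### C. Overview

Section II answers the first two questions. Isolation of the support is the exact replacement for the spark assumption, and under maximal spark the scaling threshold is essentially $1/\kappa$. Section III contains the main result: with noise and an arbitrary dictionary, (2) has a single stationary point. Section IV gives an example. The proofs are collected in the Appendix.

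The closest extension of [13, Theorem 8] known to us is [11], which treats multiple responses and variational autoencoders. It again concerns exact representations and unspecified scaling constants. Consequences of coefficient scaling for reweighted $\ell_1$ algorithms appear in [12].

Existing results with noise are of a different kind. Global optima with multiple measurement vectors are studied in [8]. Greedy relatives of Type II are analyzed under incoherence or full column rank in [1], and under coherence together with coefficient decay in [7]. The large-system analysis of [14] concerns Gaussian dictionaries and permits several stationary branches. The global convergence theorem of [4], for a related marginal likelihood, assumes the absence of suboptimal interior stationary points. For separable nonconvex penalties, a unique stationary point with the correct support is obtained in [9] under restricted strong convexity. We assume no such property of the dictionary, and pay for this through the scaling condition.

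## II. Type II Local Minima Without Noise

### A. Conditions for Removing All Local Minima

*Theorem 1:* Let $\Phi$ be any dictionary with linearly dependent columns, and let $y=\Phi x'$, where the support of $x'$ is isolated. Suppose that (7) holds with

$$\nu_i=\frac{p_i}{p_i+4}\cdot\frac1{\kappa+1},\qquad p_i\triangleq\max\{1,\ \mathrm{spark}(\Phi)-i-2\}. \tag{11}$$

Then, for all sufficiently small $\lambda$, $x'$ is the only local minimum of (6). It is also the unique maximally sparse solution.

In particular, the common ratio $1/[5(\kappa+1)]$ always suffices. Under maximal spark we recover [13, Theorem 8] with the explicit constants

$$\nu_i=\frac{n-i-1}{n-i+3}\cdot\frac1{\kappa+1},\qquad i=1,\dots,n-2. \tag{12}$$

As in [13], the proof tests a competing solution against the column of the largest coefficient that it omits. The additional observation is that every error term in this test is controlled by a ratio of entries of one circuit.

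### B. Worst-Case Scenario

Neither hypothesis of Theorem 1 can be substantially weakened. To include penalties other than Type II, call a continuous function $H:\mathbb R^m\to[-\infty,\infty)$ *exact* if it has the following property: whenever a signal has a unique maximally sparse representation with fewer than $n$ nonzeros, that representation minimizes $H$ over the feasible set.

*Theorem 2:*

1) If $T$ is not isolated, then there is a sign pattern on $T$ such that, whatever the magnitudes, $x'$ fails to be the only local minimum of (6) for all small $\lambda$.

2) Let $\mathrm{spark}(\Phi)=n+1$, and let $\nu_1,\dots,\nu_{n-2}\in(0,1]$ satisfy $\nu_i\ge1/\kappa$ for at least one $i$. Then some $x'$ with $d<n$ obeys (7), and yet, with $y=\Phi x'$, both (2) and (6) have at least two local minima for all small $\lambda$.

3) For the signal in 2), every exact penalty has at least two global minima over the feasible set.

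Thus, for each individual dictionary of maximal spark, every admissible $\nu_i$ is below $1/\kappa$. The values in (12) are at least $1/(10\kappa)$, and their ratio to $1/\kappa$ tends to one as $\kappa$ and $n-i$ grow. By 3), no other exact penalty can improve on Type II by more than this gap.

## III. Type II Stationary Points With Noise

### A. A Single Stationary Point for Every Dictionary

Perturbing Theorem 1 would only tolerate noise that is small relative to the worst-conditioned subsets of columns. The next result has no such restriction. Its noise and margin conditions do not involve $\kappa$, $K$, or $\delta$.

Let $x^\circ$ be the least-squares fit of $y$ using only the columns in $T$, and let $e\triangleq y-\Phi x^\circ$. This is the estimate of an oracle that knows the support.

*Theorem 3:* Let $\Phi$ be any dictionary, let $T$ be isolated, and let $\lambda>0$. Suppose that

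$$|x^\circ_{i+1}|\le\frac{|x^\circ_i|}{400\chi}\quad(i<d),\qquad \Delta(x^\circ)\ge10\sqrt\lambda \tag{13}$$

and

$$\|P_{S\cup T}\,e\|_2^2\le\frac{\lambda|S|}{400}\quad\text{for every $S$ disjoint from $T$.} \tag{14}$$

Then (2) has exactly one stationary point, and its support is $T$. The corresponding estimate (3) is the only local minimum of (5). It has the same signs as $x^\circ$ and satisfies

$$\|\Phi(\hat x-x^\circ)\|_2\le1.3\,\lambda/\Delta(x^\circ).$$

For Gaussian noise, these conditions can be stated directly in terms of $x'$.

*Theorem 4:* Let $\Phi$ be any dictionary, $\varepsilon\sim\mathcal N(0,\sigma^2I)$, $\zeta\in(0,1)$, and $\lambda>0$. Suppose that (7) holds with $\nu_i=1/(500\chi)$, and that

$$1600\,\sigma^2\log\frac{5m}{\zeta}\ \le\ \lambda\ \le\ \frac{\Delta(x')^2}{121}. \tag{15}$$

Then, with probability at least $1-\zeta$, (2) has exactly one stationary point and (5) has exactly one local minimum $\hat x$. On the same event, $\hat x$ has the support and signs of $x'$, and $\|\Phi(\hat x-x^\circ)\|_2\le2\lambda/\Delta(x')$.

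Since (2) is coercive, any descent algorithm whose limit points are stationary converges to this solution from every initialization. The sparsity level can be as large as $n-1$. The numerical constants have not been optimized.

The proof uses the known identity that writes $\lambda\Sigma^{-1}$ as the average residual projector of a random subset of columns [3]. We show that, at any stationary point, this subset uses on average fewer than two columns outside $T$, even when it is conditioned to omit a correct column. It therefore uses at most one such column with constant probability. This is why only single exchanges enter the margin.

### B. Necessity of the Conditions

The order of both bounds in (15) is needed already for an orthonormal dictionary. There $\Delta(x')=|x'_d|$, and (2) is minimized by $\gamma_j=\max\{0,(\phi_j^Ty)^2-\lambda\}$. Rejecting all incorrect columns requires $\lambda$ of order at least $\sigma^2\log(m-d)$. Retaining the correct ones then requires $\Delta(x')$ of order at least $\sqrt\lambda$.

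For a general dictionary, (8) provides a vector with at most $d$ nonzeros and a different support whose image is at distance $\Delta(x')$ from $\Phi x'$. No test can reliably distinguish the two when $\Delta(x')\ll\sigma$. Margins of order $\sigma\sqrt{\log m}$ also govern exhaustive subset selection [6].

The remaining condition is the scaling, which we can compare with Theorem 2.

*Theorem 5:* If $\mathrm{spark}(\Phi)=n+1$, then $\kappa\le K\le\mathrm{cond}(\Phi)\,\kappa$, where $\mathrm{cond}(\Phi)$ is the ratio of the largest to the $n$th singular value of $\Phi$.

Under maximal spark, Theorem 4 therefore applies with $\nu_i=1/[500\,\mathrm{cond}(\Phi)\kappa]$. By Theorem 2, it fails with $\nu_i=1/\kappa$, even when $\sigma=0$. For tight frames of maximal spark, noise thus changes the required scaling by at most an absolute factor.

## IV. Illustration With a Low-Spark Dictionary

Consider recovering a sparse flow on a simple graph with $n$ nodes from the net inflow at each node. The dictionary is the oriented incidence matrix divided by $\sqrt2$. Its spark is the length of the shortest cycle, which may be three, so [13, Theorem 8] does not apply.

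Circuits are multiples of signed cycles, so $\kappa=1$. A support is isolated when it is a forest and no other edge joins two nodes of the same tree. By Theorem 1, the ratio $\nu_i=1/10$ then removes all suboptimal local minima, regardless of the size of the graph.

If edge $i$ joins distinct components of $S$ having $n_1$ and $n_2$ nodes, then $D_i(S)^2=(1/n_1+1/n_2)/2$. Hence $\chi\le n^3/2$, and $\Delta(x')\ge|x'_d|\sqrt{2/(d+2)}$ for isolated supports. This makes Theorem 4 fully explicit.

The $\ell_1$ norm has no comparable guarantee. Take a cycle with at least five edges, and let $x'$ be nonzero on all but two edges, with all flows directed the same way around the cycle. This support is isolated. Subtracting a small circulation nevertheless lowers the $\ell_1$ norm, whatever the magnitudes.

## V. Conclusion

The ability of Type II to exploit coefficients of different scales depends neither on maximal spark nor on noiseless data. It holds for every isolated support of every dictionary, and it persists down to a margin of order $\sigma\sqrt{\log m}$.

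The scaling requirement can be severe because $\kappa$ can be very large. Under maximal spark, Theorem 2 shows that this is unavoidable for any exact penalty. For dictionaries of smaller spark we do not claim that the scaling constants are optimal. In particular, it remains open whether $n^2/\delta^2$ in (10) can be replaced by a constant multiple of $1/\delta$.

## Appendix

Throughout, $M\triangleq\Phi^T\Sigma^{-1}\Phi$, $\omega_j\triangleq\sqrt{M_{jj}}$, and $q\triangleq\Phi^T\Sigma^{-1}y$. Then $\partial\mathcal L/\partial\gamma_j=\omega_j^2-q_j^2$ and $\gamma_j\omega_j^2\le1$. With $G_S\triangleq\Phi_S^T\Phi_S$ and $|G_\emptyset|=1$, the Cauchy–Binet formula gives

$$|\Sigma|=\sum_S\lambda^{n-|S|}\,|G_S|\prod_{j\in S}\gamma_j. \tag{16}$$

If $\gamma$ is supported within a set $B$ of independent columns, then

$$M_{BB}=(\Gamma_B+\lambda G_B^{-1})^{-1},\qquad \omega_j^2\ge D_j(B)^2/\lambda. \tag{17}$$

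A *basic feasible solution* (BFS) is a solution of $y=\Phi x$ supported on independent columns. There are finitely many.

*Lemma 1:* The minimizer $\gamma(x)$ in (4) is the unique nonnegative solution of

$$\gamma_j\,\omega_j(\gamma)=|x_j|\quad\text{for all } j. \tag{18}$$

Moreover, $g_\lambda(x)=h(|x|)$, where $h$ is concave, coercive, and continuously differentiable on the closed orthant, with gradient $2\omega(\gamma(x))$.

*Proof:* Off the support of $x$, the optimal $\gamma_j$ is zero. On the support, (16) shows that the objective is strictly convex and coercive in the variables $\log\gamma_j$. Its first-order condition is (18).

Since $\omega_j^2\ge1/(\lambda+\sum_l\gamma_l)$, (18) shows that $\gamma(x)$ is locally bounded. Uniqueness then makes it continuous, so $h=\sum_j|x_j|\omega_j+\log|\Sigma|$ is continuous. On the open orthant the envelope theorem gives the gradient $2\omega$, which extends continuously to the boundary. Coercivity follows from $\gamma_j\ge x_j^2$. Concavity in $|x|$ is [13, Theorem 3]. ∎

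Call a feasible $x$ *critical* if it minimizes $\sum_j\omega_j|z_j|$ over feasible $z$, with the weights fixed at $\omega(\gamma(x))$. By Lemma 1, every local minimum of (6) is critical. If $x$ is the unique minimizer of this polyhedral norm, then it is a strict local minimum of (6).

Part a) of the next lemma is the test of [13, Theorem 7], here without the spark assumption.

*Lemma 2:*

a) Let $x$ be a BFS with support $B$, and suppose $\phi_j=\Phi_Bv$ for some $j\notin B$. Put $w_l=v_l/x_l$. If $\sum_{l<l'}w_lw_{l'}>0$, then $x$ is not critical for small $\lambda$.

b) A feasible $x$ with isolated support is a strict local minimum of (6) for small $\lambda$.

c) If a local minimum of (6) is not a BFS, then it is not the only local minimum, and at least two BFS are critical.

*Proof:* Let $x$ be a BFS with support $B$. Since $\gamma_l\ge x_l^2$, (17) gives $\gamma_l\omega_l^2\to1$ on $B$ as $\lambda\to0$. By (18), $\gamma_l\to x_l^2$ and $\omega_l\to1/|x_l|$.

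In a), $\omega_j^2=v^TM_{BB}v\to\|w\|_2^2$. Move $x_j$ at rate $\pm1$ and $x_B$ at rate $\mp v$. The derivative of the weighted norm tends to $\|w\|_2\mp\sum_lw_l$. One of these limits is negative, because $(\sum_lw_l)^2>\|w\|_2^2$.

In b), (17) gives $\omega_j\to\infty$ for all $j\notin B$. Every null vector $z$ satisfies $\|z_B\|_1\le C\|z_{B^c}\|_1$ for a fixed $C$. Hence $x$ is eventually the unique minimizer of the weighted norm.

For c), let $x$ be the local minimum and $\omega$ its weights. Let $F$ be the set of feasible $z$ that vanish off the support of $x$ and satisfy $z_jx_j\ge0$. Then $F$ has positive dimension and $x$ is in its relative interior. Being concave on $F$, $g_\lambda$ is constant on $F$ near $x$. So nearby points of $F$ are local minima too.

The tangent hyperplane of $h$ at $|x|$ touches $h$ at these nearby points, so they have the same weights on the support of $x$. Thus $\gamma(z)=|z|/\omega$ (elementwise) is affine in $z$ near $x$, and $\log|\Sigma|$ is affine along this family. Strict concavity of the log-determinant forces $\Sigma$ to be constant there.

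The affine map $z\mapsto\lambda I+\sum_j|z_j|\phi_j\phi_j^T/\omega_j$ is therefore constant on all of $F$. By (18), every point of $F$ has the same full weight vector $\omega$. The weighted norm is affine on $F$ and minimized at a relative interior point, so it is constant on $F$. Consequently $F$ is a bounded polytope of critical points. It has at least two vertices, and these are BFS. ∎

*Proof of Theorem 1:* Put $a_i=p_i/(p_i+4)<1$. Since every $\nu_i\le1/(\kappa+1)$, summing geometric series gives

$$\kappa\sum_{k>i}|x'_k|\le a_i|x'_i|,\qquad \kappa|x'_r|\sum_{i<r}\frac1{|x'_i|}\le a_{r-1}. \tag{19}$$

Let $x$ be a BFS with support $B$. Extend $B$ to a set $\bar B$ of columns forming a basis of the range of $\Phi$, and write $\phi_k=\sum_{l\in\bar B}v^k_l\phi_l$. Then $x_l=\sum_{k\in T}x'_kv_l^k$ for $l\in\bar B$.

Suppose $v^k_l$ and $v^{k'}_l$ are nonzero and $k\ne k'$. The set $\bar B-l+k+k'$ carries a circuit $c$ with $c_k,c_{k'}\neq0$ and $c_kv_l^k+c_{k'}v_l^{k'}=0$. Hence $|v_l^{k'}|\le\kappa|v_l^k|$. Since $v_l^l=1$, it also follows that all coordinates are bounded by $\kappa$.

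If $k$ is the first index of $T$ with $v_l^k\ne0$, then (19) yields

$$x_l=x'_kv_l^k(1+\beta_l),\qquad|\beta_l|<1. \tag{20}$$

In particular $x_l\ne0$, so the span of $\Phi_B$ contains that of $\Phi_T$. If $|B|\le d$, the spans coincide, and isolation gives $B=T$ and $x=x'$. Every maximally sparse solution is a BFS, so $x'$ is the only one.

Now let $x\ne x'$, and let $r$ be the first index of $T$ that is not in $B$. Put $w_l=x'_rv_l^r/x_l$ for $l\in B$. The common factor $x'_r$ does not affect the test in Lemma 2a).

Let $N$ count the indices $l\in B\setminus\{1,\dots,r-1\}$ with $v_l^r\ne0$. For each of them, (20) applies with $k=r$, so $w_l>1/2$. The circuit expressing $\phi_r$ through $\Phi_B$ has at most $N+r$ nonzeros. At least two of these lie outside $T$, by isolation. Hence $N\ge\max\{2,\mathrm{spark}(\Phi)-r\}$.

For $i<r$ we have $x_i=x_i'+\sum_{k\ge r}x'_kv_i^k$, so (19) gives $|x_i|\ge(1-a_{r-1})|x'_i|$. When $r>1$, it follows that

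$$\sum_{i<r}|w_i|\le\frac{a_{r-1}}{1-a_{r-1}}=\frac{p_{r-1}}4\le\frac{N-1}4.$$

When $r=1$ this sum is empty. In either case the negative entries of $w$ have total magnitude at most $(N-1)/4$.

Let $A$ be the sum of the positive entries. Removing any one of them leaves a sum greater than $(N-1)/2$. Pairs of positive entries therefore contribute more than $A(N-1)/4$ to $\sum_{l<l'}w_lw_{l'}$. Mixed pairs contribute at least $-A(N-1)/4$, and negative pairs contribute nonnegatively. The total is positive.

By Lemma 2a), no BFS other than $x'$ is critical for small $\lambda$. Parts b) and c) of Lemma 2 complete the proof. ∎

*Proof of Theorem 2:* For 1), if $\Phi_T$ has dependent columns, apply Lemma 2c). Otherwise $\phi_j=\Phi_Tv$ for some $j\notin T$. If $v$ has at least two nonzeros, choose the signs of $x'$ to agree with them and apply Lemma 2a). If it has one, then $\phi_j=\pm\phi_i$ for some $i\in T$. Exchanging these two coordinates, with the appropriate sign, is a symmetry of (6) that moves $x'$.

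For 2), choose a circuit $c$ and indices $a\ne b$ with $|c_a|=\kappa|c_b|>0$. This circuit has $n+1$ nonzeros. Set $x'_a=c_a$ and $x'_b=c_b$. Place $i-1$ further nonzeros elsewhere in the support of $c$, larger in magnitude than $\|c\|_\infty$ and scaled to satisfy the first $i-1$ inequalities of (7). After sorting, the $i$th inequality holds because $\nu_i\ge1/\kappa$.

The feasible vectors $x'$ and $x'-c$ have different supports, of sizes $i+1<n$ and $n-1$. Both supports are isolated, so Lemma 2b) gives two local minima of (6).

For (2), let $u$ be either vector, restricted to its support $B$. On the face where $\gamma$ vanishes off $B$,

$$\mathcal L=\text{const}+u^TV^{-1}u+\log|V|,\qquad V=\Gamma_B+\lambda G_B^{-1}.$$

We have $u^TV^{-1}u\ge u_l^2/V_{ll}$ for each $l$. Also $V\succeq c_0\,\mathrm{diag}(V)$ for some $c_0>0$ independent of $\lambda$. The nonconstant part of $\mathcal L$ is thus at least $\sum_l[u_l^2/(|B|V_{ll})+\log(c_0V_{ll})]$, while its minimum stays bounded above as $\lambda\to0$.

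At a minimizer on this face, each $\gamma_l$ with $l\in B$ is therefore bounded away from zero for small $\lambda$. So $q_B=V^{-1}u$ is bounded. Because $\Sigma^{-1}y$ lies in the span of $\Phi_B$, all of $q$ is bounded. By (17), $\partial\mathcal L/\partial\gamma_j>0$ for every $j\notin B$ once $\lambda$ is small. The minimizer on the face is then a local minimum of (2) with support $B$.

For 3), let $B$ be either support. By the spark assumption, the span of $\Phi_B$ is not contained in the span of any other set of at most $|B|$ columns. Outside finitely many proper subspaces, a vector $z$ with support $B$ is therefore the unique maximally sparse representation of $\Phi z$. Exactness gives $H(z)\le H(z+v)$ for all null vectors $v$. By continuity this holds for every $z$ with support $B$. So both $x'$ and $x'-c$ are global minima. ∎

For Theorem 3 we take $\lambda=1$, which is achieved by dividing $y$ and $x$ by $\sqrt\lambda$, and $\gamma$ by $\lambda$. For any $\gamma\ge0$, (16) defines a random index set $S$, a determinantal point process, through

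$$\Pr(S)=\frac{|G_S|\prod_{j\in S}\gamma_j}{|\Sigma|},\qquad \Pr(S+j)=\gamma_jD_j(S)^2\Pr(S)\quad(j\notin S). \tag{21}$$

Only sets of independent columns have positive probability. Put $\pi_j=\Pr(j\in S)<1$ and $\pi(U)=\sum_{j\in U}\pi_j\le n$. Part a) below is the identity from [3]; we include its short proof.

*Lemma 3:* For every $\gamma\ge0$:

a) $\Sigma^{-1}=\mathbb E[I-P_S]$. Hence $\omega_j^2=\mathbb E[D_j(S)^2]$ and $\pi_j=\gamma_j\omega_j^2$.

b) $\sum_{j\ne i}\gamma_jM_{ij}^2\le\omega_i^2(1-\pi_i)$, and $\sum_j\gamma_jM_{ij}^2\le\omega_i^2$.

c) If $i\notin U$, then $\mathbb E[\,|S\cap U|\mid i\notin S]\le\pi(U)+\pi_i$.

d) $|\phi_i^T\Sigma^{-1}f|\le\|f\|_2\,\omega_i^2/\delta$ for all $f$, and $|M_{il}|\le\min\{K,1/\delta\}\,\omega_i^2$.

e) $(1-\pi_i)\,\omega_l^2\le K^2\omega_i^2$.

*Proof:* For a), append a column $u$ with variance $t$ in (16), and compare the coefficient of $t$ with that in $|\Sigma+tuu^T|=|\Sigma|(1+t\,u^T\Sigma^{-1}u)$. This gives $u^T\Sigma^{-1}u=\mathbb E\|(I-P_S)u\|_2^2$. The formula for $\pi_j$ follows from (21).

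Part b) follows from $\omega_i^2=\sum_j\gamma_jM_{ij}^2+\|\Sigma^{-1}\phi_i\|_2^2$.

Conditioning on $i\notin S$ amounts to setting $\gamma_i=0$. By the matrix inversion lemma, this increases $\omega_j^2$ by $\gamma_iM_{ij}^2/(1-\pi_i)$. Multiplying by $\gamma_j$, summing over $U$, and using b) proves c). The same monotonicity gives

$$\omega_l^2\le\mathbb E[D_l^2\mid i\notin S]\le K^2\,\mathbb E[D_i^2\mid i\notin S]=K^2\omega_i^2/(1-\pi_i)$$

which is e).

Finally, a) gives $|\phi_i^T\Sigma^{-1}f|\le\|f\|_2\,\mathbb E[D_i]$ and $|M_{il}|\le\mathbb E[D_iD_l]$. Part d) follows from $D_i\le D_i^2/\delta$, $D_l\le1$, and the definition of $K$. ∎

*Proof of Theorem 3:* Write $x=x^\circ$, $\Delta=\Delta(x^\circ)\ge10$, $\theta=1/400$, and $\nu=\theta/\chi$. Note that $|x_i|\ge10$ on $T$, and that $\min\{K,1/\delta\}\le\chi$. Since $\mathcal L$ is coercive, a stationary point exists. Fix any one, so that

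$$|q_j|\le\omega_j,\qquad\gamma_jq_j^2=\pi_j\qquad\text{for all }j. \tag{22}$$

Let $J$ be the complement of $T$, and define, for $i\in T$,

$$k=\pi(J),\quad t_i=|x_i|\omega_i,\quad\alpha_i=t_i\sqrt{1-\pi_i},\quad\tau=\max\{1,t_1,\dots,t_d\}.$$

*Step 1: Basic inequalities.* The vector $(I-P_S)\phi_j$ lies in the span of the columns in $S\cup T\cup\{j\}$. Lemma 3a), the Cauchy–Schwarz inequality, and (14) therefore give

$$|\phi_j^T\Sigma^{-1}e|\le\frac{\omega_j}{20}\sqrt{k+\mathbb 1[j\in J]}. \tag{23}$$

Likewise,

$$\sum_j\gamma_j(\phi_j^T\Sigma^{-1}e)^2=e^T(\Sigma^{-1}-\Sigma^{-2})e\le e^T(I-\Sigma^{-1})e=\mathbb E\|P_Se\|_2^2\le\frac k{400}.$$

Now $q=Mx+\Phi^T\Sigma^{-1}e$. Apply the triangle inequality to the vector $(\sqrt{\gamma_j}\,q_j)_{j\in U}$, using (22) and Lemma 3b). For every $U$,

$$\sqrt{\pi(U)}\le\sum_{i\in T\cap U}t_i+\sum_{i\in T\setminus U}\alpha_i+\frac{\sqrt k}{20}. \tag{24}$$

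For $i<l$ in $T$, Lemma 3d) gives $|x_ix_lM_{il}|\le\theta^{\,l-i}t_i^2$. Hence $t_i\ge|x_iq_i|\ge t_i^2-\frac2{399}\tau^2-t_i\sqrt k/20$. Applying this to the largest $t_i$ when $\tau>1$, we obtain in all cases

$$\tau\le\frac{399}{397}\Big(1+\frac{\sqrt k}{20}\Big). \tag{25}$$

*Step 2: All but one of the $\alpha_i$ are small.* We claim that some $r\in T$ satisfies

$$\sum_{l\in T-r}\alpha_l\le\frac{2\tau}{19}. \tag{26}$$

First suppose $\chi=K$. For $i<l$, Lemma 3e) gives $\alpha_i\alpha_l\le t_i|x_l|K\omega_i\le\theta^{\,l-i}\tau^2$. If $\alpha_r$ is the largest, then $\alpha_l\le20^{-|l-r|}\tau$ for $l\ne r$, and (26) follows.

Now suppose $\chi=n^2/\delta^2$, so that $\nu=\delta^2/(400n^2)$. We show by induction on $p<d$ that

$$t_p\le1.01,\qquad\alpha_p\le1/(10n).$$

This gives (26) with $r=d$.

Assume these bounds for all $i<p$. Let $\bar e$ be the projection of $e$ onto the range of $\Phi$. By (14), $\|\bar e\|_2\le\sqrt n/20$. Put $f=\bar e+\sum_{p<l\le d}x_l\phi_l$. Since $n\ge2$ and $|x_{p+1}|\ge10$,

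$$q_j=\sum_{i\le p}M_{ji}x_i+\phi_j^T\Sigma^{-1}f,\qquad\|f\|_2\le\sqrt n\,|x_{p+1}|\le\rho\triangleq\sqrt n\,\nu|x_p|.$$

Lemma 3d) now yields

$$t_p\ge|x_pq_p|\ge\Big(1-\frac{\sqrt n\,\nu}{\delta}\Big)t_p^2-\sum_{i<p}\frac{\nu^{p-i}}{\delta}t_i^2\ge0.999\,t_p^2-0.001$$

and so $t_p\le1.01$.

Let $b=\delta/(20\rho)$. Split the indices $p,\dots,m$ into $U=\{j\ge p:\omega_j\le b\}$ and $Z=\{j\ge p:\omega_j>b\}$. Since $b\ge50/|x_p|$, we have $p\in U$. For $j\in U$, Lemma 3d) gives $|\phi_j^T\Sigma^{-1}f|\le\omega_j/20$. The argument for (24) then shows that

$$\sqrt{\pi(U)}\le t_p+\sum_{i<p}\alpha_i+\frac{\sqrt{\pi(U)}}{20}.$$

Thus $\pi(U)\le(1.11/0.95)^2<1.4$. By Lemma 3c) and Markov's inequality, the event $E=\{p\notin S,\ |S\cap U|\le1\}$ has probability at least $0.3(1-\pi_p)$.

We next bound $\Pr(E)$ from above. The sets with $D_p(S)>0$ have total probability at most $\omega_p^2/\delta^2$. For any other independent $S\in E$, the expansion of $\phi_p$ in $\Phi_S$ uses at least two columns outside $T$, by isolation. One of these, say $j$, belongs to $Z$. Then $D_p(S-j)>0$, and $\Pr(S)\le\gamma_j\Pr(S-j)$ by (21).

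Also $\sum_{j\in Z}\gamma_j=\sum_{j\in Z}\pi_j/\omega_j^2\le n/b^2$. Using $\nu|x_p|\ge10$, we conclude that

$$0.3(1-\pi_p)\le\frac{\omega_p^2}{\delta^2}\Big(1+\frac n{b^2}\Big)\le\frac{401\,n^2\nu^2t_p^2}{\delta^4}=\frac{401\,t_p^2}{160000\,n^2}.$$

Therefore $\alpha_p^2\le0.009/n^2$, completing the induction.

*Step 3: Every correct column is active.* Apply (24) with $U=J+r$. By (25) and (26), the number $u=\sqrt{k+\pi_r}$ satisfies $u\le1.111(1+u/20)+u/20$. Hence $u\le5/4$ and $\tau\le1.07$.

Consider any $i\in T$ with $k+\pi_i\le25/16$. By Lemma 3c) and Markov's inequality,

$$\Pr(i\notin S,\ |S\cap J|\le1)\ge\tfrac7{32}(1-\pi_i).$$

On this event $S\subseteq T-i+j$ for some $j\in J$, so $|x_i|D_i(S)\ge10$. Lemma 3a) gives $t_i^2\ge\frac{700}{32}(1-\pi_i)$, and thus

$$1-\pi_i\le0.053. \tag{27}$$

This applies to $i=r$, giving $\alpha_r\le0.247$. With (26), we get $\sum_{i\in T}\alpha_i\le0.36$. Taking $U=J$ in (24) now gives $k\le0.144$, so (27) holds for every $i\in T$. Taking $U=\{d\}$ then gives $t_d\ge0.59$. Since $\gamma_i=\pi_ix_i^2/t_i^2$,

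$$\gamma_i\ge0.8\,x_i^2\quad(i\in T),\qquad\gamma_d\le3x_d^2. \tag{28}$$

*Step 4: No incorrect column is active.* Fix $j\in J$, and put $\xi_i=|M_{ij}|/(\omega_i\omega_j)$ for $i\in T$. Define the probability law $\widetilde\Pr(S)=D_j(S)^2\Pr(S)/\omega_j^2$, with inclusion probabilities $\tilde\pi_l$. Because $D_i(S)=0$ when $i\in S$, the Cauchy–Schwarz inequality gives

$$\xi_i^2\le1-\tilde\pi_i.$$

Under $\widetilde\Pr$ we have $j\notin S$, and the law of $S+j$ is the limit of (21) as $\gamma_j\to\infty$ with the other variances fixed. Each $\omega_l$ is nonincreasing in $\gamma_j$, so $\tilde\pi_l\le\pi_l$ for $l\neq j$. Hence $\widetilde\Pr(S\not\subseteq T)\le k$.

For $S\subseteq T-d$, (28) and the margin condition give

$$\widetilde\Pr(S+d)=\gamma_dD_d(S+j)^2\,\widetilde\Pr(S)\ge80\,\widetilde\Pr(S).$$

Therefore $1-\tilde\pi_d\le k+1/80<0.16$, and $\xi_d\le0.4$.

For $i<d$, we claim that $\xi_i\le3\theta^{d-i}$. If $\chi=K$, Lemma 3e) gives $(1-\pi_i)\pi_d\le K^2\gamma_d/\gamma_i$ for every value of $\gamma_j$. Letting $\gamma_j\to\infty$ and using (28),

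$$\xi_i^2\le\frac{3K^2x_d^2}{0.84\cdot0.8\,x_i^2}\le9\,\theta^{2(d-i)}.$$

If $\chi=n^2/\delta^2$, isolation gives $\omega_j^2\ge\delta^2\Pr(S\subseteq T)\ge\delta^2(1-k)$. By Lemma 3d),

$$\xi_i\le\frac{\omega_i}{\delta\omega_j}\le\frac{1.2}{\delta^2|x_i|}\le\theta^{d-i}.$$

Combining these estimates with (23),

$$\frac{|q_j|}{\omega_j}\le1.07\Big(0.4+\frac3{399}\Big)+\frac{\sqrt{1.144}}{20}<1.$$

By (22), $\gamma_j=0$. Every stationary point therefore has support exactly $T$.

*Step 5: Uniqueness on $T$.* Let $X=\mathrm{diag}[x_T]$ and $C=X^{-1}G_T^{-1}X^{-1}$. Put $s_i=\sqrt{C_{ii}}=1/(|x_i|D_i(T-i))$, so that $s_d\le1/\Delta$. Computing $|G_T|$ by removing $i$ and $d$ in either order shows that, for $i<d$,

$$\frac{s_i}{s_d}=\frac{|x_d|}{|x_i|}\cdot\frac{D_d(T-i-d)}{D_i(T-i-d)}\le\nu^{d-i}\min\{K,1/\delta\}\le\theta^{d-i}.$$

Since $|C_{il}|\le s_is_l$, we obtain $\sum_{i,l}|C_{il}|\le1.01/\Delta^2\le0.011$.

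Set $\beta_i=\gamma_i/x_i^2$ and $W=(\mathrm{diag}[\beta]+C)^{-1}$. By (17), $W=XM_{TT}X$. Because $e$ is orthogonal to the columns in $T$, we also have $Xq_T=W\mathbf 1$. Stationarity on $T$ thus reads $(W\mathbf 1)_i^2=W_{ii}$. Using $\mathrm{diag}[\beta]W=I-CW$, this becomes

$$\beta_i=\frac{\big(1-(CW\mathbf 1)_i\big)^2}{1-(CW)_{ii}},\qquad i\in T. \tag{29}$$

By (28), every stationary point lies in the region where all $\beta_i\ge0.8$. There, in the maximum-row-sum norm, $\|W\|\le1.27$ and $\|CW\|\le0.014$. For two points $\beta,\beta'$ of this region, the identity $W-W'=W\,\mathrm{diag}[\beta'-\beta]\,W'$ gives

$$\|CW-CW'\|\le0.018\,\|\beta-\beta'\|_\infty.$$

The absolute partial derivatives of $(1-a)^2/(1-b)$ sum to less than $4$ when $|a|,|b|\le0.014$. The right side of (29) is therefore $0.08$-Lipschitz in the maximum norm. It has at most one fixed point in the region, which proves uniqueness.

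With $z=W\mathbf 1$, (3) gives $\hat x_i=x_i(1-(Cz)_i)$ on $T$. The signs therefore agree, and

$$\|\Phi(\hat x-x)\|_2^2=z^TCz\le1.27^2\cdot1.01/\Delta^2\le(1.3/\Delta)^2.$$

Finally, (5) has a minimum by coercivity. Let $\bar x$ be any local minimum, with residual $\bar r=y-\Phi\bar x$, and evaluate $\Gamma$, $\Sigma$, and $\omega$ at $\gamma(\bar x)$. By Lemma 1, $|\phi_j^T\bar r|\le\omega_j$ for all $j$, and $\phi_j^T\bar r=\mathrm{sign}(\bar x_j)\omega_j$ on the support of $\bar x$. By (18), $\bar x=\Gamma\Phi^T\bar r$, so $y=\Sigma\bar r$. Hence $\gamma(\bar x)$ is stationary and $\bar x=\hat x$. Undoing the rescaling by $\lambda$ completes the proof. ∎

*Proof of Theorem 4:* By (15), $\Delta(x')>0$, so $T$ is isolated. The case $\sigma=0$ follows directly from Theorem 3, so let $\sigma>0$.

For $S$ disjoint from $T$ with $|S|=s$, we have $P_{S\cup T}\,e=(P_{S\cup T}-P_T)\varepsilon$. Its squared norm is $\sigma^2$ times a chi-square variable $Y$ with at most $s$ degrees of freedom, and $\mathbb E\exp(Y/4)\le2^{s/2}$. The probability that (14) fails is therefore at most

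$$\sum_{s\ge1}m^s2^{s/2}\exp\Big(-\frac{\lambda s}{1600\sigma^2}\Big)\le\sum_{s\ge1}\Big(\frac{\sqrt2\,\zeta}5\Big)^s<\frac\zeta2.$$

For $i\in T$, the variable $(x_i^\circ-x'_i)D_i(T-i)$ is $\mathcal N(0,\sigma^2)$. All $d$ of these have magnitude at most $\sqrt\lambda/25$, except with probability at most $2d\exp[-\lambda/(1250\sigma^2)]<\zeta/2$.

Since $|x'_i|D_i(T-i)\ge\Delta(x')\ge11\sqrt\lambda$, this gives $|x^\circ_i/x'_i-1|\le1/275$. Thus $x^\circ$ has the signs of $x'$, satisfies (13), and has $\Delta(x^\circ)\ge0.99\,\Delta(x')$. Theorem 3 now gives all of the conclusions. ∎

*Proof of Theorem 5:* A circuit $c$ has support $S+a+b$ with $|S|=n-1$, for any choice of two of its indices $a,b$. Then $|c_a|D_a(S)=|c_b|D_b(S)>0$, which shows that $\kappa\le K$.

For the upper bound, let $\Psi=(\Phi\Phi^T)^{-1/2}\Phi$. This matrix has the same circuits as $\Phi$, and each ratio $D_l(S)/D_i(S)$ changes by a factor of at most $\mathrm{cond}(\Phi)$. It suffices to bound these ratios by $\kappa$ for $\Psi$. We may assume that $|S|<n$ and that $i,l$ are distinct and outside $S$.

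Project the remaining columns of $\Psi$ onto the orthogonal complement of the span of $\Psi_S$. In orthonormal coordinates, the resulting vectors $\psi_j\in\mathbb R^{n-|S|}$ satisfy $\sum_j\psi_j\psi_j^T=I$. By the Cauchy–Binet formula, $\|\psi_j\|_2^2$ is the sum of the squared maximal minors that use column $j$.

Consider a minor on the columns $R+l$, with $i\notin R$. The circuit supported on $S\cup R\cup\{i,l\}$ shows that its magnitude is at most $\kappa$ times that of the minor on $R+i$. Minors containing both $i$ and $l$ occur in both sums. Hence $\|\psi_l\|_2^2\le\kappa^2\|\psi_i\|_2^2$, as required. ∎
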